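# Stochastic Online AUC Maximization from Corrupted Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the ROC curve (AUC) is a standard criterion for learning from imbalanced data. Ying, Wen and Lyu wrote its square-loss surrogate as a saddle point problem. They proved that one pass over $T$ bounded i.i.d. examples, with memory linear in the dimension $d$, gives a duality gap of $\tilde{\mathcal O}(1/\sqrt T)$. We extend this theorem to streams in which an online adversary replaces the features and labels of an unknown fraction $\varepsilon$ of the examples, at times of its choice. Our algorithm makes one pass with $\tilde{\mathcal O}(d)$ memory and time per example. Under a fourth-moment condition, corruption adds $\tilde{\mathcal O}(\sqrt\varepsilon)$ to the gap, independently of the dimension and of the norm of the features. At the natural scale of the scores, the bound is optimal up to logarithmic factors, even among algorithms with unlimited memory. The main tool is a new spectral outlier filter that runs in nearly linear memory on arbitrarily ordered vectors.

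## 1 Introduction

The AUC of a scoring function is the probability that it ranks a random positive example above a random negative one. Its surrogate losses are defined on pairs, so early online methods stored a buffer of examples [25] or covariance matrices [8]. Ying, Wen and Lyu [24] removed this cost for the square loss through a saddle point formulation. Their algorithm SOLAM uses $\mathcal O(d)$ memory and time per example. For i.i.d. data with $\|x\|\le\kappa$, their Theorem 2 and Corollary 1 bound its duality gap by $\mathcal O(\ln T\sqrt{\ln(T/\delta)/T})$ with probability $1-\delta$. Later work obtained $\tilde{\mathcal O}(1/T)$ rates under strong convexity or quadratic growth [14, 15, 16] and treated other losses [23]; see the survey [22].

These guarantees concern clean data. Charging each corrupted example its worst-case gradient adds a term of order $\varepsilon\kappa R(1+\kappa R)$, where $R$ bounds the norm of the model. For $d$ features of unit size we have $\kappa\approx\sqrt d$, so this term is of order $\varepsilon d$. Gradient clipping handles heavy tails in linear memory [2], but under corruption its error still grows polynomially with $d$.

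Robust statistics removes this dependence by spectral methods [3, 13], which can run in nearly linear time [6] and have been applied to convex learning [4, 7, 18]. These methods store the sample, or large batches of it. The work closest to ours is that of Diakonikolas, Kane, Pensia and Pittas [5]. They estimate a mean, and hence a gradient, to error $\mathcal O(\sqrt\varepsilon)$ in nearly linear memory. Their sample size is quadratic in $d$, and their stream must be i.i.d. from one fixed contaminated distribution. This excludes outliers that come in bursts, drift over time, or react to the current model.

In this work we remove both restrictions at the price of logarithmic factors. To our knowledge, no earlier method combines nearly linear memory, nearly optimal sample size and a dimension-free corruption error. The contributions are as follows.

- We give a one-pass spectral filter for arbitrarily ordered vectors that stores polylogarithmically many vectors (Theorem 1).
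- We extend the duality gap theorem of [24] to corrupted streams (Theorem 2). For isotropic features of norm $\mathcal O(\sqrt d)$ with bounded fourth moments, $\tilde{\mathcal O}(d/\varepsilon)$ examples in total give a gap of $\tilde{\mathcal O}(\sqrt\varepsilon)$.
- We prove a lower bound that matches the statistical term and the corruption term up to logarithmic factors (Proposition 1).

## 2 Method

Let $\rho$ be a distribution of $z=(x,y)\in\mathbb R^d\times\{\pm1\}$ with $p=\Pr(y=1)\in(0,1)$. Write $\mathbb E_\pm$ for expectation given $y=\pm1$, and $\mu_\pm=\mathbb E_\pm x$. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ denotes absolute constants. The goal is to minimize, over $\|\mathbf w\|\le R$,

$$L(\mathbf w)=\mathbb E\big[(1-\mathbf w^\top(x-x'))^2\mid y=1,\ y'=-1\big].$$

For $q\in[0,1]$, $v=(\mathbf w,a,b)$ and $u=(v,\alpha)$, let

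$$F_q(u;z)=(1-q)(\mathbf w^\top x-a)^2\mathbb I_{[y=1]}+q(\mathbf w^\top x-b)^2\mathbb I_{[y=-1]}+2(1+\alpha)\big(q\mathbb I_{[y=-1]}-(1-q)\mathbb I_{[y=1]}\big)\mathbf w^\top x-q(1-q)\alpha^2,$$

and let $f(u)=\mathbb EF_p(u;z)$. By [24, Theorem 1 and Proposition 1], $f$ is convex in $v$ and concave in $\alpha$, and

$$\min_{a,b}\max_\alpha f(\mathbf w,a,b,\alpha)=p(1-p)\big(L(\mathbf w)-1\big).\tag{1}$$

For fixed $\mathbf w$ the three scalars decouple. Their optimal values are

$$a=\mathbf w^\top\mu_+,\qquad b=\mathbf w^\top\mu_-,\qquad\alpha=\mathbf w^\top(\mu_--\mu_+).\tag{2}$$

**Assumption 1 (clean data).** The learner is given $0<\sigma\le\kappa$ such that $\mathbb E_\pm(\mathbf e^\top x)^4\le\sigma^4$ for every unit vector $\mathbf e$. We write $\pi=\Pr(\|x\|>\kappa)$.

The setting of [24] satisfies this with $\pi=0$ and $\sigma=\kappa$. In high dimension, $\sigma$ can be smaller than $\kappa$ by a factor of order $\sqrt d$.

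**Assumption 2 (corruption).** The examples $z_1,\dots,z_T$ are i.i.d. from $\rho$. The learner sees $\tilde z_1,\dots,\tilde z_T\in\mathbb R^d\times\{\pm1\}$, where $\tilde z_t\ne z_t$ for at most $\varepsilon T$ indices. The adversary chooses $\tilde z_t$ knowing $\rho$, $z_1,\dots,z_t$ and all earlier iterates. It has no other access to the learner's random numbers. The learner does not know $\varepsilon\in[0,1]$ or $p$.

Our algorithm reads the stream in blocks. The proof also allows the adversary to see the whole current block in advance.

### 2.1 A One-Pass Spectral Filter

Let $h_1,\dots,h_n$ be vectors of norm at most 1, with $n\ge2$. For $S\subseteq[n]$, let $D_S$ be the diagonal projection onto the coordinates in $S$. Let $X_S$ be the matrix whose row $t$ is $h_t^\top$ for $t\in S$ and zero otherwise. As in [3], we want to discard few clean vectors and keep a set $S$ with $\|X_S\|$ small. Here each decision must be made on arrival.

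The building block is the least-mean-squares (LMS) recursion with step $\eta\in(0,1]$. Given targets $c\in\mathbb R^n$, start from $s_1=0$. For $t\in S$, put

$$(\Pi_Sc)_t=h_t^\top s_t,\qquad s_{t+1}=s_t+\eta(c_t-h_t^\top s_t)h_t.\tag{3}$$

For $t\notin S$, put $(\Pi_Sc)_t=0$ and $s_{t+1}=s_t$. This defines a strictly lower triangular $n\times n$ matrix $\Pi_S$, which can be applied online with one stored vector.

The matrix $\Pi_S$ nearly reproduces every sequence $X_S\mathbf e$, yet for a suitable step its output at the clean positions is small. We alternate it with deletion of positions where its output is large. The resulting product tends to zero while still nearly reproducing $X_S\mathbf e$ on the surviving positions. Hence $X_S\mathbf e$ must be small there.

Given a failure probability $\delta_0\in(0,1)$, set

$$H=\lceil\log_2n\rceil+4,\quad N=\lceil\log_2H\rceil,\quad J=\lceil11\ln(4nHN/\delta_0)\rceil,\quad Q=30H^{5/2}.$$

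The filter has stages $k=0,\dots,N-1$. Stage $k$ uses

$$\lambda_k=Q^2n^{2^{-k}},\qquad\eta=\big(14H^{3/2}\sqrt{\lambda_k}\big)^{-1}.$$

Its input $S_0$ is the output of the previous stage, or $[n]$ when $k=0$. Starting with the $n\times n$ matrix $B_0=\mathrm{Id}$, it applies the following layers for $i=1,\dots,2H$, and outputs $S_{2H}$.

1. Let $A_i=\Pi_{S_{i-1}}B_{i-1}$ and $\Phi=n2^{1-i}$.
2. Draw fresh independent standard Gaussian vectors $c^1,\dots,c^J\in\mathbb R^n$. Give $t\in S_{i-1}$ the score $\xi_t=J^{-1}\sum_j(A_ic^j)_t^2$.
3. Keep $t$ if $\xi_t\le2^{1-H}\Phi$, and reject it if $\xi_t>2\Phi$. Otherwise $\xi_t$ lies in one of the buckets $(2^{-l}\Phi,2^{1-l}\Phi]$, $0\le l<H$. In that case keep $t$ if the scores seen so far in its bucket, including $\xi_t$, sum to at most $\Phi/(8H)$.
4. Let $S_i$ be the set of kept indices, and $B_i=D_{S_i}A_i$.

The matrices are never formed. Each $A_ic^j$ is computed by a chain of $i$ recursions (3), and the coordinates of $c^j$ are drawn as needed. At time $t$, each layer needs only its stored state, $h_t$, and the decisions of earlier layers about $t$. All stages and layers therefore run together in one pass. They store $\mathcal O(NJH^2)$ vectors and perform that many vector operations per input.

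**Theorem 1.** *Let $h_1,\dots,h_n$ be any fixed vectors of norm at most 1. Suppose $\|X_I\|\le1$ for some set $I$ of size $n-m$, where neither $I$ nor $m$ is known. With probability at least $1-\delta_0$, the final set $S$ satisfies*

$$\|X_S\|^2\le1800H^5,\qquad|I\setminus S|\le2HNm.$$

*Proof.* **Step 1: two properties of LMS.** Fix a vector $\mathbf e$. For $t\in S$, write $o_t=h_t^\top s_t$ and $o_t^*=h_t^\top\mathbf e$. Since $\eta\|h_t\|^2\le1$,

$$\|s_{t+1}-\mathbf e\|^2-\|s_t-\mathbf e\|^2\le2\eta(c_t-o_t)(o_t-o_t^*)+\eta(c_t-o_t)^2=\eta\big[(c_t-o_t^*)^2-(o_t-o_t^*)^2\big].$$

Summing gives the energy inequality of Hassibi, Sayed and Kailath [9] (see also [1]):

$$\|\Pi_Sc-X_S\mathbf e\|^2\le\|c-X_S\mathbf e\|^2+\|\mathbf e\|^2/\eta.\tag{4}$$

Taking $\mathbf e=0$ shows that $\|\Pi_S\|\le1$.

Let $\operatorname{Tri}(M)$ be the strictly lower triangular part of an $n\times n$ matrix $M$. We use the classical bound $\|\operatorname{Tri}(M)\|\le\lceil\log_2n\rceil\|M\|$ [12]; a related dyadic estimate is used for streaming PCA in [19]. To see the bound, assign each pair $t'<t$ to the dyadic interval with $t'$ in its left half and $t$ in its right half. Intervals of one length give submatrices of $M$ on disjoint rows and columns, whose direct sum has norm at most $\|M\|$. There are $\lceil\log_2n\rceil$ lengths.

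By (3), $D_I\Pi_S=\eta\operatorname{Tri}(X_{I\cap S}X_S^\top)(\mathrm{Id}-\Pi_S)$. Consequently

$$\|D_I\Pi_S\|\le2\eta H\|X_S\|.\tag{5}$$

**Step 2: the scores are accurate.** The matrix $A_i$ depends only on the Gaussian vectors of earlier layers and stages. Conditionally on those, $\xi_t$ equals $\|\operatorname{row}_t(A_i)\|^2$ times a $\chi_J^2/J$ variable. By Chernoff's bound, this variable lies outside $[1/2,2]$ with probability at most $2e^{-J/11}$. There are at most $2nHN$ scores. Hence, with probability at least $1-\delta_0$, all of them satisfy

$$\tfrac12\|\operatorname{row}_t(A_i)\|^2\le\xi_t\le2\|\operatorname{row}_t(A_i)\|^2.\tag{6}$$

Assume this from now on.

**Step 3: one layer.** Consider stage $k$, and suppose $\|X_{S_0}\|^2\le\lambda_k$. We show by induction that $\|B_i\|_F^2\le n2^{-i}$, and that each layer rejects at most $m$ indices of $I$.

The norm bound holds for $i=0$. If $\|B_{i-1}\|_F^2\le\Phi$, then $\|A_i\|_F^2\le\Phi$, so no score exceeds $2\Phi$. The kept scores sum to at most $n2^{1-H}\Phi+H\Phi/(8H)\le\Phi/4$. By (6), $\|B_i\|_F^2\le\Phi/2$.

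By (5) and (6), the clean scores satisfy

$$\sum_{t\in I\cap S_{i-1}}\xi_t\le2\|D_I\Pi_{S_{i-1}}\|^2\|B_{i-1}\|_F^2\le8\eta^2H^2\lambda_k\Phi\le\frac\Phi{24H}.$$

A bucket in which a rejection occurs has total score above $\Phi/(8H)$. In such a bucket, the indices outside $I$ therefore carry at least twice the total score of those in $I$. Scores within a bucket differ by a factor of at most 2, so this bucket contains at least as many indices outside $I$ as in $I$. Summing over these buckets shows that at most $m$ indices of $I$ are rejected.

**Step 4: one stage.** Let $\mathbf e$ be any unit vector and $c=X_{S_0}\mathbf e$. We have

$$B_ic-X_{S_i}\mathbf e=D_{S_i}\big(\Pi_{S_{i-1}}B_{i-1}c-X_{S_{i-1}}\mathbf e\big).$$

By (4) and induction, $\|B_ic-X_{S_i}\mathbf e\|^2\le i/\eta$. Also $\|c\|^2\le n$, so Step 3 gives $\|B_{2H}c\|^2\le n^22^{-2H}\le1/256$. Therefore

$$\|X_{S_{2H}}\|^2\le\Big(\sqrt{2H/\eta}+\tfrac1{16}\Big)^2\le30H^{5/2}\sqrt{\lambda_k}=\lambda_{k+1}.$$

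Initially $\|X_{[n]}\|^2\le n\le\lambda_0$, so the hypothesis of Step 3 holds at every stage. Finally, $\lambda_N\le Q^2n^{1/H}\le2Q^2$, and there are $2HN$ layers in all. □

Estimating outlier scores by random projection follows [6]. Halving a measure of dimension in each round recalls [13]. The new element is the LMS cascade, which replaces repeated multiplication by the covariance matrix.

### 2.2 Robust Online Algorithm for AUC Maximization

We first rescale. Measure $x$ in units of $\sigma$, $\mathbf w$ in units of $R$, and $a,b,\alpha$ in units of $\sigma R$. Divide $F_q$ and $f$ by $\sigma R(1+\sigma R)$. Put $r=\kappa/\sigma$ and $\theta=\sigma R/(1+\sigma R)$. In these units, define

$$\Omega=\{u:\ \|\mathbf w\|\le1,\ |a|\le1,\ |b|\le1,\ |\alpha|\le2\}.$$

For every feasible $\mathbf w$, this set contains the optimal values (2).

Let $G_q=(\partial_vF_q,-\partial_\alpha F_q)$ and $s=\mathbf w^\top x$. Then $G_q(u,z)$ is the sum of $(0,0,0,2\theta q(1-q)\alpha)$ and

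$$\begin{cases}2(1-q)\big([\theta(s-a-\alpha)-(1-\theta)]x,\ \theta(a-s),\ 0,\ \theta s\big),&y=1,\\ 2q\big([\theta(s-b+\alpha)+(1-\theta)]x,\ 0,\ \theta(b-s),\ -\theta s\big),&y=-1.\end{cases}$$

Hence, for $u\in\Omega$ and any unit vector $\mathbf e\in\mathbb R^{d+3}$ with $\mathbf w$-component $\mathbf e_w$,

$$\max\{|\mathbf e^\top G_q|,\ |\mathbf e^\top\partial_qG_q|\}\le6(1+|\mathbf w^\top x|)(1+|\mathbf e_w^\top x|).\tag{7}$$

Given $T$ and $\delta\in(0,1)$, set

$$\Lambda=\ln\frac{12}\delta,\quad\omega=r\sqrt{\frac\Lambda T},\quad n=\Big\lceil\frac{r^2}\omega\Big\rceil,\quad K=\Big\lfloor\frac T{2n}\Big\rfloor,\quad\beta=\ln\Big(1+\frac{30T}\delta\Big).$$

If $\omega>1/4$, the algorithm outputs $0$. Otherwise $4\le n\le2r^2/\omega$ and $T/(2n)\ge1$, so

$$\frac\Lambda{8\omega}\le\frac T{4n}\le K\le\frac\Lambda{2\omega}.\tag{8}$$

Define the truncated gradient

$$\bar G_q(u,z)=G_q(u,z)\,\mathbb I\big[\|x\|\le r,\ |\mathbf w^\top x|\le\omega^{-1/2}\big].$$

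By (7), every example, corrupted or not, satisfies

$$\|\bar G_q(u,z)\|\le24\min\{\sqrt n,\ r^2\}.\tag{9}$$

The algorithm in Table 1, which we call ROLAM, passes these gradients through the filter. It uses the results in the extragradient method [10, 11].

| Robust Online AUC Maximization (ROLAM) |
| --- |
| 1. Set $u_1=0$ and $\gamma=1/48$. Repeat steps 2 and 3 for $k=1,\dots,K$. |
| 2. Set $u_k'=P_\Omega(u_k-\gamma\,\mathrm{Block}(u_k))$. |
| 3. Set $u_{k+1}=P_\Omega(u_k-\gamma\,\mathrm{Block}(u_k'))$. |
| 4. Output $\bar u=K^{-1}\sum_ku_k'$, converted to the original units. |
| **Subroutine** $\mathrm{Block}(u)$ |
| a. Let $\hat p$ be the fraction of positive labels in earlier blocks ($1/2$ in the first block). |
| b. Start a fresh filter with $\delta_0=\delta/(6T)$. |
| c. For each of the next $n$ examples, give the filter $h_t=\bar G_{\hat p}(u,\tilde z_t)/(24\sqrt{n\beta})$. If it keeps $t$, add $\bar G_{\hat p}(u,\tilde z_t)/n$ to a running sum. |
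| d. Return the projection of this sum onto the ball of radius 48 about the origin. |

Table 1: The proposed algorithm, in rescaled units. $P_\Omega$ is the Euclidean projection onto $\Omega$.

## 3 Analysis

We measure an output $\bar u=(\bar v,\bar\alpha)$, in the original units, by

$$\operatorname{Gap}(\bar u)=\max_{\alpha\in\mathbb R}f(\bar v,\alpha)-\min_{\|\mathbf w\|\le R,\ a,b\in\mathbb R}f(\mathbf w,a,b,\bar\alpha).$$

Here $f$ is the objective of the clean distribution. By (2), the gap is unchanged if $a,b,\alpha$ are restricted as in $\Omega$, or to the domains of [24].

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the output of ROLAM satisfies*

$$\operatorname{Gap}(\bar u)\le C\sigma R(1+\sigma R)\left[\frac\kappa\sigma\sqrt{\frac{\ln(12/\delta)}T}+\sqrt\pi+\ln^3\Big(\frac{12T}\delta\Big)\min\Big\{\sqrt\varepsilon,\ \frac{\varepsilon\kappa^2}{\sigma^2}\Big\}\right].$$

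*The algorithm makes one pass. Its memory and time per example are $\mathcal O(d\ln^2T\,\ln(T/\delta)\ln\ln T)$.*

In the setting of [24] we have $\varepsilon=\pi=0$. The filter can then be omitted, and the same proof gives $C\kappa R(1+\sigma R)\sqrt{\ln(12/\delta)/T}$ at cost $\mathcal O(d)$. This recovers the rate of [24] without its factors of $\ln T$.

By (1), $\operatorname{Gap}(\bar u)\ge p(1-p)(L(\bar{\mathbf w})-\min_{\|\mathbf w\|\le R}L(\mathbf w))$. This yields the following consequence.

**Corollary 1.** *Under the same assumptions, let $\pi=0$, $\varepsilon>0$ and $T\ge\kappa^2\ln(12/\delta)/(\sigma^2\varepsilon)$. With probability at least $1-\delta$,*

$$L(\bar{\mathbf w})-\min_{\|\mathbf w\|\le R}L(\mathbf w)\le\frac{C\sigma R(1+\sigma R)}{p(1-p)}\sqrt\varepsilon\,\ln^3\frac{12T}\delta.$$

The rest of this section uses the rescaled units. By Cauchy–Schwarz and Assumption 1, the right side of (7) has $L^2(\rho)$ norm at most 24. Thus, for $u\in\Omega$ and unit $\mathbf e$,

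$$\mathbb E(\mathbf e^\top G_q)^2\le24^2,\qquad\|\mathbb EG_q-\mathbb EG_p\|\le24|q-p|.\tag{10}$$

In particular, $g(u)=\mathbb EG_p(u,z)=(\partial_vf,-\partial_\alpha f)$ has norm at most 24 on $\Omega$. Since $g$ is affine and $\Omega$ contains the unit ball, $g$ is also 24-Lipschitz.

We use three lemmas. The first is the usual extragradient estimate [10]. Number the blocks $j=1,\dots,2K$. Let $\hat u_j$ be the argument of the $j$-th call to Block, let $\hat g_j$ be its result, and let $\zeta_j=\hat g_j-g(\hat u_j)$.

**Lemma 1.** *For every $u\in\Omega$,*

$$\sum_{k=1}^K\hat g_{2k}^\top(u_k'-u)\le\frac{\|u\|^2}{2\gamma}+\frac{3\gamma}2\sum_{j=1}^{2K}\|\zeta_j\|^2.$$

*Proof.* The optimality conditions of the two projections give

$$2\gamma\hat g_{2k}^\top(u_{k+1}-u)\le\|u_k-u\|^2-\|u_{k+1}-u\|^2-\|u_{k+1}-u_k\|^2,$$

$$2\gamma\hat g_{2k-1}^\top(u_k'-u_{k+1})\le\|u_{k+1}-u_k\|^2-\|u_k'-u_{k+1}\|^2-\|u_k'-u_k\|^2.$$

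Add these to $2\gamma(\hat g_{2k}-\hat g_{2k-1})^\top(u_k'-u_{k+1})\le\gamma^2\|\hat g_{2k}-\hat g_{2k-1}\|^2+\|u_k'-u_{k+1}\|^2$. Then use

$$\|\hat g_{2k}-\hat g_{2k-1}\|^2\le3\big(24^2\|u_k'-u_k\|^2+\|\zeta_{2k-1}\|^2+\|\zeta_{2k}\|^2\big)$$

and $3\cdot24^2\gamma^2\le1$, and sum over $k$. □

The second lemma records two published inequalities.

**Lemma 2.** *(a) (Bernstein form of [17, Theorem 3.4].) Let $Z_j$ be martingale differences in a Hilbert space. Suppose $\|Z_j\|\le B$ and $\sum_j\mathbb E[\|Z_j\|^2\mid\mathcal F_{j-1}]\le V$ almost surely. With probability at least $1-\delta'$,*

$$\Big\|\sum_jZ_j\Big\|\le\sqrt{2V\ln(2/\delta')}+B\ln(2/\delta').$$

*(b) ([21, Lemmas 3.4 and 5.8].) Independent random matrices with $0\preceq Y_t\preceq\mathrm{Id}$ satisfy*

$$\mathbb E\operatorname{tr}\exp\Big(\sum_tY_t\Big)\le\operatorname{tr}\exp\Big((e-1)\sum_t\mathbb EY_t\Big).$$

The third lemma separates the sampling noise of a block from its other errors. The noise is of order $\sqrt\omega$, which exceeds the target accuracy $\omega$, so it must cancel across blocks. It does so because the filter approximates the *clean sample sum*.

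Let $\varepsilon_j$ be the corrupted fraction of block $j$, and let $\hat p_j$ be the value of $\hat p$ used there. Put $\mathcal L=\ln(12T/\delta)$ and $\psi(\varepsilon)=\min\{\sqrt\varepsilon,r^2\varepsilon\}$. Let $\mathcal F_j$ be generated by the adversary's own random choices, together with the clean examples and Gaussian vectors of the first $j$ blocks.

**Lemma 3.** *We can write $\zeta_j=\nu_j+\varrho_j$, where the $\nu_j$ are martingale differences and*

$$\|\nu_j\|\le96,\qquad\mathbb E[\|\nu_j\|^2\mid\mathcal F_{j-1}]\le576\,\omega,\qquad\|\varrho_j\|\le168.$$

*With probability at least $1-\delta/3$, every $j$ satisfies*

$$\|\varrho_j\|\le C\big(\omega+\sqrt\pi+|\hat p_j-p|+\mathcal L^3\psi(\varepsilon_j)\big).$$

*Proof.* Condition on $\mathcal F_{j-1}$. Then $\hat u_j$ and $\hat p_j$ are fixed, and the clean examples of block $j$ are i.i.d. Let $M_j$ be the average of $\bar G=\bar G_{\hat p_j}(\hat u_j,z_t)$ over these clean examples. Let $M_j'$ be its projection onto the ball of radius 48. Define $\nu_j=M_j'-\mathbb EM_j'$, so that

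$$\varrho_j=\big(\mathbb EM_j'-g(\hat u_j)\big)+(\hat g_j-M_j').\tag{11}$$

The bounds 96 and 168 follow from $\|M_j'\|,\|\hat g_j\|\le48$ and $\|g\|\le24$.

By (7), $\mathbb E\|\bar G\|^2\le576r^2$, and so $\mathbb E\|M_j-\mathbb EM_j\|^2\le576r^2/n\le576\omega$. By (10), $\|\mathbb EM_j\|\le24$. The projection is nonexpansive and fixes $\mathbb EM_j$, which proves the variance bound for $\nu_j$.

We now bound the first term of (11). The projection moves $M_j$ only when $\|M_j-\mathbb EM_j\|>24$. Hence $\|M_j'-M_j\|\le\|M_j-\mathbb EM_j\|^2/24$, which has expectation at most $24\omega$. A clean example is truncated with probability at most $\omega^2+\pi$. By (10) and Cauchy–Schwarz, truncation shifts the mean by at most $24(\omega+\sqrt\pi)$. Using (10) once more,

$$\|\mathbb EM_j'-g(\hat u_j)\|\le24\big(2\omega+\sqrt\pi+|\hat p_j-p|\big).$$

For the second term, let $Y_t=\bar G\bar G^\top/(576n)$ for each clean example of the block. By (9) and (10), $\operatorname{tr}Y_t\le1$ and $\sum_t\mathbb EY_t\preceq\mathrm{Id}$. Since $e^{(e-1)s}-1\le5s$ on $[0,1]$, Lemma 2(b) gives

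$$\mathbb E\big[e^{\|\sum_tY_t\|}-1\big]\le\mathbb E\operatorname{tr}\big(e^{\sum_tY_t}-\mathrm{Id}\big)\le5n.$$

By Markov's inequality, $\|\sum_tY_t\|\le\beta$ except with probability $n\delta/(6T)$. On this event, the clean vectors $h_t^\circ=\bar G/(24\sqrt{n\beta})$ satisfy $\sum_th_t^\circ h_t^{\circ\top}\preceq\mathrm{Id}$.

Condition also on the clean block. Iterates change only between blocks, so the observed block is now fixed and independent of the current filter's Gaussian vectors. Its vectors $h_t$ have norm at most 1 by (9). Apply Theorem 1 with $I$ the set of uncorrupted positions and $m=\varepsilon_jn$. We have

$$\sum_{t\in S}h_t-\sum_th_t^\circ=\sum_{t\in S\setminus I}h_t-\sum_{t\notin S\cap I}h_t^\circ.\tag{12}$$

The two sums on the right have at most $m$ and $(2HN+1)m$ terms. A sum of $l$ rows of a matrix has norm at most $\sqrt l$ times its operator norm. So (12) has norm at most

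$$\sqrt{1800H^5m}+\sqrt{(2HN+1)m}\le43H^{5/2}\sqrt m.$$

Undoing the scaling and projecting gives $\|\hat g_j-M_j'\|\le C\sqrt\beta H^{5/2}\sqrt{\varepsilon_j}$. Bounding each term by (9) instead gives $\|\hat g_j-M_j'\|\le CHNr^2\varepsilon_j$. Hence the second term of (11) has norm at most $C\mathcal L^3\psi(\varepsilon_j)$.

The total failure probability is at most $2K(n+1)\delta/(6T)\le\delta/3$. □

**Proof of Theorem 2.** The cost follows from Section 2.1 and $n\le T$. Every point of $\Omega$ has norm at most $\sqrt7$. If $\omega>1/4$, the claim follows from $\operatorname{Gap}(0)\le24\sqrt7$. So assume $\omega\le1/4$.

Convexity and concavity give $K\operatorname{Gap}(\bar u)\le\max_{u\in\Omega}\sum_kg(u_k')^\top(u_k'-u)$. Substitute $g(u_k')=\hat g_{2k}-\nu_{2k}-\varrho_{2k}$ and apply Lemma 1. Since $\|\zeta_j\|^2\le2\|\nu_j\|^2+336\|\varrho_j\|$, we obtain

$$K\operatorname{Gap}(\bar u)\le C\Big(1+\sum_j\|\nu_j\|^2+\Big|\sum_k\nu_{2k}^\top u_k'\Big|+\Big\|\sum_k\nu_{2k}\Big\|+\sum_j\|\varrho_j\|\Big).\tag{13}$$

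*The noise terms.* The point $u_k'$ is $\mathcal F_{2k-1}$-measurable. Thus each of

$$\|\nu_j\|^2-\mathbb E[\|\nu_j\|^2\mid\mathcal F_{j-1}],\qquad\nu_{2k}^\top u_k',\qquad\nu_{2k}$$

is a martingale difference sequence. By Lemma 3 and (8), each has $B\le C$ and $V\le CK\omega\le C\Lambda$. The conditional second moments of the $\nu_j$ also sum to at most $C\Lambda$. Apply Lemma 2(a) three times with $\delta'=\delta/6$. With probability at least $1-\delta/2$, the three noise terms in (13) total at most $C\Lambda$.

*The class proportion.* For $j\ge2$, let $p_j^\circ$ be the fraction of positive labels among the first $(j-1)n$ clean examples. Then $|\hat p_j-p_j^\circ|\le\varepsilon T/((j-1)n)$. By (8) and $\varepsilon\le\psi(\varepsilon)$, these differences sum to at most $CK\mathcal L\psi(\varepsilon)$.

Put $W_j=\sqrt{(j-1)n}\,|p_j^\circ-p|$. Hoeffding's inequality gives $\Pr(W_j>s)\le2e^{-2s^2}$, so $\mathbb Ee^{W_j^2}\le3$. By Jensen's inequality, the same moment bound holds for the average of the $W_j$ with weights proportional to $(j-1)^{-1/2}$. Therefore, with probability at least $1-\delta/6$,

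$$\sum_{j=2}^{2K}|p_j^\circ-p|\le2\sqrt{\frac{2K}n\ln\frac{18}\delta}\le CK\omega.$$

The first block contributes $|\hat p_1-p|\le1$.

*The corruption.* By (8), the average of the $\varepsilon_j$ is at most $\varepsilon T/(2Kn)\le2\varepsilon$. The function $\psi$ is increasing and concave with $\psi(0)=0$. Hence $\sum_j\psi(\varepsilon_j)\le4K\psi(\varepsilon)$, however the corruptions are timed.

Combine these estimates with Lemma 3. With probability at least $1-\delta$, (13) gives

$$\operatorname{Gap}(\bar u)\le C\big(\Lambda/K+\omega+\sqrt\pi+\mathcal L^3\psi(\varepsilon)\big).$$

By (8), $\Lambda/K\le8\omega$. Multiplying by $\sigma R(1+\sigma R)$ restores the original units. □

## 4 Lower Bound

We consider $\sigma=R=1$, where scores are on the same scale as the unit margin of the loss. The statistical term below has the order known for square-loss regression [20]. We include a proof that respects Assumption 1.

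**Proposition 1.** *Let $\sigma=R=1$, $\kappa\ge1$, $0<\varepsilon\le1/2$ and $d\ge64\kappa\max\{\kappa,\sqrt T\}$. For every algorithm with output $\|\bar{\mathbf w}\|\le1$, there are a distribution and an adversary satisfying Assumptions 1 and 2, with $\pi=0$, such that with probability at least $1/4$,*

$$\operatorname{Gap}(\bar u)\ge C^{-1}\Big(\min\{1,\kappa/\sqrt T\}+\min\{\sqrt\varepsilon,\varepsilon\kappa^2\}\Big).$$

*Proof.* Take $p=1/2$ and put all negative examples at the origin. Then $L(\mathbf w)=\mathbb E_+(1-\mathbf w^\top x)^2$, and the gap is at least a quarter of the excess risk. It suffices to prove each term separately.

*The corruption term.* Use only the first coordinate. Let $A=\min\{\kappa,(2\varepsilon)^{-1/4}\}$ and $\Delta=\varepsilon A^2/4\le1/8$. Under $\rho_0$, a positive example equals $\Delta$. Under $\rho_1$, it equals $\Delta$ with probability $1-\varepsilon$, and each of $\pm A$ with probability $\varepsilon/2$. Both distributions satisfy Assumption 1.

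If $w_1\le3/4$, the excess risk under $\rho_0$ is at least $(1-\Delta w_1)^2-(1-\Delta)^2\ge\Delta/4$. If $w_1>3/4$, comparison with $\mathbf w=0$ shows that the excess risk under $\rho_1$ is at least $4\Delta w_1^2-2\Delta w_1\ge3\Delta/4$.

Suppose $\Pr(\bar w_1\le3/4)<1/4$ on a clean $\rho_0$ stream, since otherwise we are done. On a $\rho_1$ stream, let the adversary replace $\pm A$ by $\Delta$ while its budget lasts. Replacing all such examples would give exactly a $\rho_0$ stream. Their expected number is $\varepsilon T/2$, so the budget suffices with probability at least $1/2$. Hence $\Pr(\bar w_1>3/4)\ge3/4-1/2=1/4$ on the corrupted $\rho_1$ stream.

*The statistical term.* No corruption is needed. Let $\tau=1/(4\max\{\kappa,\sqrt T\})$ and $\Delta=\kappa\tau\le1/4$, so that $\kappa^2/d\le\Delta/16$. Draw $s$ uniformly from $\{\pm1\}^d$. A positive example is $x=\kappa\chi/\sqrt d$, where the $\chi_i$ are independent signs with means $\tau s_i$. For unit $\mathbf e$,

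$$\mathbb E_+(\mathbf e^\top x)^2\le\Delta^2+\kappa^2/d\le5\Delta/16,\qquad\big(\mathbb E_+(\mathbf e^\top x)^4\big)^{1/4}\le\Delta+\sqrt{2\kappa^2/d}\le1.$$

Put $U=s^\top\bar{\mathbf w}/\sqrt d\in[-1,1]$. Comparison with $s/\sqrt d$ shows that the excess risk is at least $2\Delta(1-U)-5\Delta/16$.

Let $Z_i$ be the sum of the observed signs in coordinate $i$. The posterior mean of $s_i$ is $\tanh(Z_i\operatorname{artanh}\tau)$. We have $\mathbb EZ_i^2\le T+T^2\tau^2\le17T/16$ and $\operatorname{artanh}\tau\le16\tau/15$. So this posterior mean has second moment at most $17/225$, and Cauchy–Schwarz gives $\mathbb EU\le0.3$. Since $U\ge-1$, it follows that $\Pr(U\le3/4)\ge1/4$. The same holds for some fixed $s$. On this event the excess risk is at least $3\Delta/16$. □

## 5 Conclusion

The one-pass duality gap guarantee of [24] survives adversarial corruption of features and labels. The added error is dimension-free, and the overhead in time and memory is polylogarithmic. For $\sigma R=1$ and large dimension, unlimited memory could improve the bound by at most logarithmic factors.

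Three questions remain. First, we do not know whether the logarithmic factors in the error and the memory are necessary. Our constants are large, and we have not tested the method empirically. Second, Theorem 2 does not cover an adversary that sees clean examples of future blocks, which batch filters can tolerate. Third, we have not determined the optimal dependence on $\sigma R$ away from constant scale, or on the class proportion $p$.

## References

[1] N. Cesa-Bianchi, P. Long, and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.

[2] A. Das, D. Nagaraj, S. Pal, A. Suggala, and P. Varshney. Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. In *NeurIPS*, 2024.

[3] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In *FOCS*, 2016.

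[4] I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt, and A. Stewart. Sever: A robust meta-algorithm for stochastic optimization. In *ICML*, 2019.

[5] I. Diakonikolas, D. Kane, A. Pensia, and T. Pittas. Streaming algorithms for high-dimensional robust statistics. In *ICML*, 2022.

[6] Y. Dong, S. Hopkins, and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. In *NeurIPS*, 2019.

[7] C. Gao, A. Lowy, X. Zhou, and S. Wright. Optimal rates for robust stochastic convex optimization. arXiv preprint, 2024.

[8] W. Gao, R. Jin, S. Zhu, and Z. H. Zhou. One-pass AUC optimization. In *ICML*, 2013.

[9] B. Hassibi, A. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing*, 1996.

[10] A. Juditsky, A. Nemirovski, and C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 2011.

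[11] G. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 1976.

[12] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 1970.

[13] K. Lai, A. Rao, and S. Vempala. Agnostic estimation of mean and covariance. In *FOCS*, 2016.

[14] Y. Lei and Y. Ying. Stochastic proximal AUC maximization. *JMLR*, 2021.

[15] M. Liu, X. Zhang, Z. Chen, X. Wang, and T. Yang. Fast stochastic AUC maximization with $O(1/n)$-convergence rate. In *ICML*, 2018.

[16] M. Natole, Y. Ying, and S. Lyu. Stochastic proximal algorithms for AUC maximization. In *ICML*, 2018.

[17] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

[18] A. Prasad, A. Suggala, S. Balakrishnan, and P. Ravikumar. Robust estimation via robust gradient estimation. *J. Royal Statistical Society B*, 2020.

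[19] E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. In *FOCS*, 2024.

[20] O. Shamir. The sample complexity of learning linear predictors with the squared loss. *JMLR*, 2015.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[22] T. Yang and Y. Ying. AUC maximization in the era of big data and AI: A survey. *ACM Computing Surveys*, 2022.

[23] Z. Yang, Y. Lei, P. Wang, T. Yang, and Y. Ying. Simple stochastic and online gradient descent algorithms for pairwise learning. In *NeurIPS*, 2021.

[24] Y. Ying, L. Wen, and S. Lyu. Stochastic online AUC maximization. In *NIPS*, 2016.

[25] P. Zhao, S. Hoi, R. Jin, and T. Yang. Online AUC maximization. In *ICML*, 2011.
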